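# The Size and Typical Member of the 3-valued Preferred Signature of SETAFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For argumentation frameworks with collective attacks (SETAFs), stable and preferred semantics realize the same non-empty sets of extensions. With 3-valued labellings, preferred semantics realizes more. We ask how much more, and what the additional labelling-sets look like. For a fixed set of $n$ arguments and $n\to\infty$, we determine the size of the preferred signature up to a factor $1+o(1)$ and describe a uniformly random member. The answer depends on the parity of $n$. For even $n$, a typical member consists almost entirely of stable labellings. For odd $n$, it singles out one argument and leaves it undecided in about a third of its labellings, while the other arguments are almost always decided. The same results hold for support-free abstract dialectical frameworks. In combinatorial terms, we obtain the asymptotic number of Bollobás set-pair systems on $n$ points.

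## 1 Introduction

SETAFs, due to Nielsen and Parsons [17], extend the argumentation frameworks of Dung [4] by attacks that originate from sets of arguments. The expressiveness of such a formalism is commonly measured by its *signatures* [5]: the signature of a semantics collects the outcomes that some framework produces under it.

For extensions, the stable and preferred signatures of SETAFs are essentially equal. The first consists of all antichains and the second of all non-empty antichains [6]. Dvořák, Keshavarzi Zafarghandi and Woltran [7] characterised the corresponding signatures for 3-valued labellings and observed that these separate the two semantics. Apart from the empty labelling-set, their two characterisations differ in one respect only: preferred labellings may use the label $\mathtt{undec}$.

We ask how much expressiveness this label adds, and how a typical realizable labelling-set uses it. Fix $n$ arguments and let $N=\binom{n}{\lfloor n/2\rfloor}$. We show that the preferred signature is larger than the stable one by a factor
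$$\exp\Big((1+o(1))\sqrt{n/(2\pi)}\;2^{n/2}\Big)\quad\text{for even }n,\qquad 2^{(1+o(1))N/n}\quad\text{for odd }n.$$
The two cases have different causes. For even $n$, the gain comes from undecided arguments in an exponentially small fraction of the labellings. For odd $n$, almost every labelling-set breaks the symmetry between the arguments and concentrates nearly all of its $\mathtt{undec}$ labels on one of them.

Related work comes from two directions. In argumentation, the maximal number of extensions of a single Dung framework has been determined for stable [1] and complete semantics [19]. We instead count the outcomes of all frameworks. For stable semantics of SETAFs this is Dedekind's problem of counting antichains. It was solved asymptotically by Korshunov [14] and Sapozhenko [18], and recently refined and extended in [9, 10]. For preferred semantics, the condition of [7] is the set-pair condition of Bollobás [2]. Equivalently, we count families in which each set is comparable with at most one other. Katona and Tarján [12] found the maximum size of such a family. The best estimate of their number that we know is $2^{(1+o(1))N}$, which follows from Gerbner, Nagy, Patkós and Vizer [8, Theorem 10]. That estimate does not distinguish the two signatures.

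Our proof uses the container idea of Kleitman and Winston [13], Sapozhenko's technique of approximating by a sample and then correcting [18], and the cluster expansion as applied in [9, 11]. The new difficulty is that there are linearly many extremal families, and that a family far from all of them can be smaller by a fraction of order only $1/n$.

Our contributions are the following.

- We prove a stability version of the Katona–Tarján theorem for large $n$ (Theorem 4).
- We give an asymptotic formula for the size of the preferred signature on $n$ arguments (Theorem 10).
- We determine its asymptotic gap to the stable signature and describe a uniformly random member (Theorems 11 and 12).

Four technical proofs are given in the appendix.

## 2 Background

**Definition 1.** A *SETAF* is a pair $F=(A,R)$ with $A$ finite and $R\subseteq(2^A\setminus\{\emptyset\})\times A$. A *labelling* is a map $\lambda:A\to\{\mathtt{in},\mathtt{out},\mathtt{undec}\}$, also written as the triple $(\lambda_{\mathtt{in}},\lambda_{\mathtt{out}},\lambda_{\mathtt{undec}})$. It is *complete* if, for every $a\in A$,

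- $a\in\lambda_{\mathtt{in}}$ iff $X\cap\lambda_{\mathtt{out}}\neq\emptyset$ for all $(X,a)\in R$, and
- $a\in\lambda_{\mathtt{out}}$ iff $X\subseteq\lambda_{\mathtt{in}}$ for some $(X,a)\in R$.

A complete labelling is *preferred* if $\lambda_{\mathtt{in}}$ is $\subseteq$-maximal among complete labellings, and *stable* if $\lambda_{\mathtt{undec}}=\emptyset$.

**Definition 2.** Fix a set $A$ of $n\ge1$ arguments. For $\sigma\in\{\mathit{prf},\mathit{stb}\}$, the *signature* $\Sigma^\sigma_n$ consists of the sets of $\sigma$-labellings of the SETAFs $(A,R)$.

**Proposition 1** ([7]). *Consider the following conditions on a set $\mathbb L$ of labellings of $A$.*

1. *If $\lambda\in\mathbb L$ and $\lambda_{\mathtt{out}}\ne\emptyset$, then $\lambda_{\mathtt{in}}\neq\emptyset$.*
2. *If $\lambda,\mu\in\mathbb L$ are distinct, then $\lambda_{\mathtt{in}}\cap\mu_{\mathtt{out}}\neq\emptyset$.*

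*We have $\mathbb L\in\Sigma_n^{\mathit{prf}}$ iff $\mathbb L$ is non-empty and satisfies both conditions. We have $\mathbb L\in\Sigma_n^{\mathit{stb}}$ iff $\mathbb L$ satisfies both and does not use $\mathtt{undec}$.*

It is also shown in [7] that the corresponding signatures of support-free abstract dialectical frameworks (SFADFs) arise from these by adding one-element sets only. There are at most $3^n$ such sets, so Theorems 10–12 hold for SFADFs as well.

**Example 1.** Let $a$ and $b$ attack each other and let $z$ attack itself. The preferred labellings are $(\{a\},\{b\},\{z\})$ and $(\{b\},\{a\},\{z\})$. They form a member of $\Sigma_3^{\mathit{prf}}\setminus\Sigma_3^{\mathit{stb}}$.

In all estimates $n$ is sufficiently large, and implied constants are absolute. We put
$$m=\lfloor n/2\rfloor,\qquad N=\binom nm,\qquad M=2\binom{n-1}{\lfloor (n-1)/2\rfloor}.$$
Thus $M=N$ for even $n$ and $M=(1+1/n)N$ for odd $n$. Two sets are *comparable* if one is a proper subset of the other. Their *distance* is the size of their symmetric difference $\triangle$. We write $X+a$ and $X-a$ for adding and removing an element. The *random chain* consists of the initial segments of a uniformly random ordering of $A$.

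We use the following standard tools.

**(T1)** The Johnson graph on the $\ell$-subsets of an $r$-set, $0<\ell<r$, joins sets at distance 2. Its smallest positive Laplace eigenvalue is $r$ [3, Section 9.1]. Hence a vertex set of density $\alpha$ has at least $r\alpha(1-\alpha)\binom r\ell$ boundary edges.

**(T2)** If a family consists of $\binom yr$ sets of size $r$, where $y\ge r$ is real, then for each $\ell<r$ its members have at least $\binom y\ell$ subsets of size $\ell$ in total [16, Problem 13.31].

**(T3)** In a graph of maximum degree at most $d$, where $d\geq 1$, a vertex lies in at most $(ed)^j$ connected sets of size $j$.

**(T4)** (Kotecký and Preiss [15]; see [9, Theorem 2.2].) Take a finite set of *polymers* with weights $p\ge0$ and a reflexive, symmetric relation of *touching*. Let $\Xi$ be the sum of $\prod p(\gamma)$ over all sets of pairwise non-touching polymers. A *cluster* is a tuple $(\gamma_1,\dots,\gamma_j)$ whose touching graph is connected. Its weight is $\prod p(\gamma_i)$ times the Ursell coefficient of that graph, which is $1$ for $j=1$ and $-1/2$ for $j=2$. Suppose that $f,g\geq 0$ satisfy, for all $\gamma$,
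$$\sum_{\gamma'\text{ touches }\gamma}p(\gamma')e^{f(\gamma')+g(\gamma')}\le f(\gamma).$$
Then $\ln\Xi$ is the absolutely convergent sum of all cluster weights. Moreover, the sum of $|\text{weight}|\cdot e^{\sum_i g(\gamma_i)}$ over the clusters with an entry touching $\gamma$ is at most $f(\gamma)$.

## 3 Embedding Labelling-Sets in the Boolean Lattice

**Definition 3.** A *system* is a family $C\subseteq 2^A$ in which every member is comparable with at most one other. Its *blocks* are the components of its comparability graph.

Every subfamily of a system is a system.

**Proposition 2.** *Replacing each labelling $\lambda$ by the block $\{\lambda_{\mathtt{in}},A\setminus\lambda_{\mathtt{out}}\}$ gives a bijection from the labelling-sets satisfying Condition 2 to the systems. Consequently, $|\Sigma_n^{\mathit{prf}}|$ is the number of systems minus $2^n$, and $|\Sigma_n^{\mathit{stb}}|$ is the number of antichains minus $1$.*

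*Proof.* Labellings correspond bijectively to pairs $X\subseteq Y$ of subsets of $A$. We have $\lambda_{\mathtt{in}}\cap\mu_{\mathtt{out}}\ne\emptyset$ iff no set in the block of $\lambda$ is contained in a set in the block of $\mu$. This gives the bijection.

Condition 2 implies Condition 1 when $|\mathbb L|\geq2$. So the preferred signature omits only the empty set and the $2^n-1$ one-element sets violating Condition 1. Labelling-sets without $\mathtt{undec}$ correspond to antichains, and only the antichain $\{\emptyset\}$ violates Condition 1. ∎

From now on we identify a block with its labelling.

**Definition 4.** The *bases* are the systems
$$G_{z,\ell}=\{X\subseteq A:|X-z|=\ell\}\qquad\big(z\in A,\ \ \ell\in\{\lfloor\tfrac{n-1}2\rfloor,\lceil\tfrac{n-1}2\rceil\}\big)$$
and, for even $n$ only, $G_0=\{X\subseteq A:|X|=m\}$. The *deficiency* of a system $K$ is $M-|K|$.

Example 1 corresponds to $G_{z,1}$. A subfamily of $G_{z,\ell}$ has four options on each block $\{V,V+z\}$. It can omit the block, or contain a labelling in which $z$ is $\mathtt{out}$, $\mathtt{in}$ or $\mathtt{undec}$.

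Every base has $M$ members and meets every maximal chain. Complementing all sets maps bases to bases. Distinct bases satisfy
$$|G\cap G'|\le 2M/3. \tag{1}$$
Indeed, we may assume $G'=G_{z',\ell'}$. If $G$ also belongs to $z'$, the two bases are disjoint. Otherwise take a random $X\in G$ and condition on $|X|$. Each of the cases $z'\in X$ and $z'\notin X$ has probability $1/2+o(1)$, and at most one of them puts $X$ in $G'$.

Call $X$ *central* if $n/3\le|X|\le2n/3$. The next lemma refines the arguments behind the theorems of Bollobás [2] and of Katona and Tarján [12].

**Lemma 3.** *Let $K$ be a system of deficiency $t$. Then $t\geq 0$, and the following hold.*

1. *At most $nt$ blocks of $K$ are not blocks of a base, at most $t$ blocks have two or more undecided arguments, and at most $t/n$ members are not central.*
2. *The random chain avoids $K$ with probability at most $t/M$.*

*Proof.* Consider a block $J$ with $i$, $o$ and $u$ arguments labelled $\mathtt{in}$, $\mathtt{out}$ and $\mathtt{undec}$. Let $E_J$ be the event that all its $\mathtt{in}$ arguments precede all its $\mathtt{out}$ arguments in the random ordering. These events are disjoint by Condition 2. Hence the numbers
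$$\omega(J)=M\Pr(E_J)-|J|=M\Big/\binom{i+o}{i}-|J|$$
sum to at most $t$.

For $u\le1$, comparing neighbouring binomial coefficients shows that $\omega(J)=0$ if $J$ is a block of a base, and $\omega(J)\ge1/n$ otherwise. For $u\ge2$ we have $\binom{i+o}i\le M/3$, so $\omega(J)\ge1$. If $J$ contains a non-central set $X$, then $\omega(J)\ge M/\binom n{|X|}-2\ge2n$. This proves $t\ge0$ and part 1.

A chain meets at most one block. For part 2 it therefore suffices to show that $J$ is met with probability at least $|J|/M$. For $u\le1$, meeting $J$ is the event $E_J$. For $u\geq2$, let the two sets of $J$ have sizes $i$ and $j\ge i+2$. By complementation assume $i+j\ge n$, so that $2j\ge n+2$. If $i=0$, the probability is 1. Otherwise it is
$$\frac1{\binom ni}+\frac{1-1/\binom ji}{\binom nj}\ \ge\ \frac1N+\Big(1-\frac1j\Big)\frac{j}{(n-j+1)N}\ \ge\ \frac2N\ \ge\ \frac 2M.\qquad∎$$

The *swap graph* has the central sets as vertices, and joins $X$ to $X-a+b$ for $a\in X$ and $b\notin X$. Its degrees are at least $2n^2/9$.

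**Theorem 4.** *Let $K$ be a system of deficiency $t$, with $n$ sufficiently large.*

1. *Some base $G$ satisfies $|K\triangle G|\le28nt$. Every base with $|G\setminus K|\le M/6$ does so.*
2. *Let $G$ be a base with $|K\triangle G|\le28nt$, and let $Z$ be the set of central members of $K\triangle G$. Then $Z$ has $O(n^2t)$ boundary edges in the swap graph. In particular, only $O(t)$ members of $Z$ are* rough, *meaning that they have fewer than $n^2/9$ neighbours in $Z$.*

*Proof.* Let $X\in K$ lie in the block $\lambda$, and let $a\in\lambda_{\mathtt{in}}$ and $b\in\lambda_{\mathtt{out}}$. Call $(X,a,b)$ *broken* if $X-a+b\notin K$.

No member of $K$ is a subset of $X-a$ or a superset of $X+b$. So for a broken triple, every chain through $X-a$, $X-a+b$ and $X+b$ avoids $K$. The random chain has this form with probability at least $4/(n^2N)$.

The chain and $|X|$ determine the triple. If the same chain arises from $X$ and from $X'$ with $|X'|\ge|X|+2$, then $X+b\subseteq X'$, which is impossible. Each chain thus arises from at most two triples. By Lemma 3, there are at most $n^2t/2$ broken triples.

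*Part 1.* For a base $G=G_{z,\ell}$, let $\alpha_G$ be the fraction of its blocks that are blocks of $K$. The blocks of $G$ form a Johnson graph on $M/2$ vertices. Every edge from a block of $K$ to a block not in $K$ yields a broken triple, and these triples are distinct over all bases. By (T1),
$$\sum_{G\neq G_0}\alpha_G(1-\alpha_G)M\le2nt .$$
If some $\alpha_G\ge1/2$, then $|G\setminus K|\le4nt$.

Otherwise at most $4nt$ members of $K$ lie in blocks shared with a base $G_{z,\ell}$. By Lemma 3, at most $2nt$ members lie in blocks shared with no base. For even $n$ this gives $|G_0\setminus K|\le7nt$. For odd $n$ it gives $M\le7nt$.

Since $|K\triangle G|\le2|G\setminus K|$ for every base, in all cases some base $G'$ has $|K\triangle G'|\le14nt$. Now suppose that $G\ne G'$ and $|G\setminus K|\le M/6$. By (1), $|K\setminus G'|\ge M/6$. Hence $|K\triangle G|\le M/3\le28nt$.

*Part 2.* A boundary edge with exactly one end in $G$ requires $G=G_{z,\ell}$ and a swap involving $z$. There are at most $n|Z|=O(n^2t)$ such edges.

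Every other boundary edge has exactly one end in $K$. Seen from that end, it is a broken triple or it swaps an undecided argument of the block. In the latter case the block is not a block of $G$, since the swap would then leave $G$. If the block has one undecided argument, it therefore meets $K\setminus G$. There are $O(nt)$ such blocks, each with at most $2n$ such swaps. At most $t$ blocks have more undecided arguments, and each has at most $n^2$ swaps. The total is $O(n^2t)$.

Finally, a rough member lies on at least $n^2/9$ boundary edges. ∎

## 4 Counting the 3-valued Preferred Signature

We first show that almost every system differs little from a subfamily of a base. We then count the possible deviations. Put $\psi=n^{3/4}$ and $\delta=n^{-2/3}$.

**Definition 5.** A system $K$ is a *witness* for a system $C$ if every member of $C$ is comparable with at most $\psi$ members of $K$.

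**Lemma 5.** *Let $s,t\geq0$ and let $P\subseteq2^A$ with $|P|\le M+s$. Let $H\subseteq P$ be a system with no member comparable to a member of $P\setminus H$. At most $2^Me^{\delta s-t/30}$ systems $C\subseteq P$ have no witness $K$ of deficiency less than $t$ with $H\subseteq K\subseteq P$.*

The next proposition removes the error term $\delta s$. We need it both globally and locally.

**Definition 6.** Fix a base $G$. The *shadow* $\partial X$ of $X\subseteq A$ is the union of the blocks of $G$ that contain a subset or a superset of $X$. For a family $\Gamma$, put $\partial\Gamma=\bigcup_{X\in\Gamma}\partial X$. For a union $S$ of blocks of $G$, put
$$L(S)=\{X:\partial X\subseteq S\}.$$
For a system $C\subseteq G\cup L(S)$, let $\tau_S(C)$ be the least deficiency of a witness $K$ for $C$ with $G\setminus S\subseteq K\subseteq G\cup L(S)$.

No member of $L(S)$ is comparable with a member of $G\setminus S$. Thus $G\setminus S$ is itself such a witness, and $\tau_S$ is well defined. Every maximal chain through a member of $L(S)$ meets $S$, and the random chain meets $S$ with probability at most $2|S|/N$. Applying this to the sets of each size gives
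$$|L(S)|\le3n|S|. \tag{2}$$

**Proposition 6.** *Suppose that $S=G$ or $|S|\le M/6$. If $t\ge\sqrt n$ and $|L(S)|\le n^{30}t$, then at most $2^Me^{-t/40}$ systems $C\subseteq G\cup L(S)$ have $\tau_S(C)=t$.*

The idea is that, by Theorem 4, an optimal witness can be approximated from a very small sample. After a correction step, the approximation determines a set $P\supseteq C$ that is small enough for Lemma 5.

Call a system $C$ *close* to $G$ if $|\partial(C\setminus G)|\le M/n^{15}$.

**Lemma 7.** *All but $o(2^M)$ systems are close to exactly one base.*

**Definition 7.** Fix a base $G$, and let $\mathcal R$ be a uniformly random subfamily of $G$. For $\Gamma\subseteq2^A\setminus G$, put
$$p(\Gamma)=\Pr(\Gamma\cup\mathcal R\text{ is a system}).$$
Two sets, or two families, *touch* if their shadows intersect. A *polymer* is a non-empty $\gamma\subseteq2^A\setminus G$ that is connected under touching and has $|\partial\gamma|\le M/n^{15}$. A set outside $G$ is *adjacent* if it is at distance 1 from a member of $G$. The *rank* $\rho(\gamma)$ is $|\gamma|$ if $\gamma$ consists of one or two adjacent sets, and 3 otherwise. Put $f(\gamma)=|\partial\gamma|/n^{11}$.

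Exactly $2^Mp(\Gamma)$ systems $C$ have $C\setminus G=\Gamma$. Comparable sets touch, because a maximal chain through both meets $G$. It follows that $p(\Gamma)$ is the product of the values of $p$ on the components of $\Gamma$ under touching.

**Lemma 8.** *For $Y\in G$ and $r\in\{1,2,3\}$,*
$$\sum_{\gamma:\ Y\in\partial\gamma,\ \rho(\gamma)=r}p(\gamma)e^{f(\gamma)}\le n^{O(1)}2^{-rn/2}.$$

**Proposition 9.** *The number of systems close to a base $G$ is $(1+o(1))2^Me^{\Lambda(G)}$, where*
$$\Lambda(G)=\sum_Xp(X)-\frac12\sum_Xp(X)^2+\sum_{\{X,X'\}}\big(p(X,X')-p(X)p(X')\big).$$
*Here $X$ ranges over the adjacent sets, and $\{X,X'\}$ over the touching pairs of distinct adjacent sets. Braces inside $p$ are omitted.*

*Proof.* The sum $\Xi\ge1$ of (T4) is the sum of $p(\Gamma)$ over all $\Gamma$ whose components are polymers. By Lemma 8, the terms with $|\partial\Gamma|>M/n^{15}$ contribute at most
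$$e^{-M/n^{26}}\prod_\gamma\big(1+p(\gamma)e^{f(\gamma)}\big)\le\exp\big(-M/n^{26}+n^{O(1)}2^{n/2}\big)=o(1).$$
So the required number is $(1+o(1))2^M\Xi$.

Define $g$ by $e^{g(\gamma)}=2^{0.4n\rho(\gamma)}$. Summing Lemma 8 over $Y\in\partial\gamma$ bounds the sum in the hypothesis of (T4) by $|\partial\gamma|\,n^{O(1)}2^{-n/10}\le f(\gamma)$. Thus (T4) applies.

Every cluster has an entry touching a polymer of rank 1. There are at most $2^n$ polymers of rank 1, and they have $f\le1$. Hence the clusters of total rank at least 3 contribute at most $2^n2^{-1.2n}=o(1)$ to $\ln\Xi$ in absolute value. The remaining clusters sum to $\Lambda(G)$. ∎

**Theorem 10.** *Let $m=\lfloor n/2\rfloor$, $k=m+1$ and $B=\binom{2m}{m+1}$. As $n\to\infty$ through even values,*
$$|\Sigma_n^{\mathit{prf}}|\sim 2^{\binom{2m}{m}}\exp\left[B\left(\frac{2k+2}{2^k}+\frac{k^4-9k^3+9k^2-3k-2}{2\cdot4^k}\right)\right].$$
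*As $n\to\infty$ through odd values,*
$$|\Sigma_n^{\mathit{prf}}|\sim n\,4^{\binom{2m}{m}}\exp\left[B\left(\frac{k+2}{2^k}+\frac{k^4-3k^2+14k+12}{4\cdot4^k}\right)\right].$$

*Proof.* By Proposition 2, Lemma 7 and Proposition 9,
$$|\Sigma_n^{\mathit{prf}}|\sim2^M\sum_Ge^{\Lambda(G)}.$$
It remains to evaluate $\Lambda$. Put $x=2^{-k}$. Call two comparable members of a system *partners*.

*Even $n$, the base $G_0$.* There are $B$ adjacent sets above the base and $B$ below it. Each has $k$ comparable members in $G_0$, of which $\mathcal R$ may contain at most one. So $p(X)=(k+1)x$. There are two kinds of touching pairs.

- There are $Bk(k-2)$ pairs on the same side. Their one common neighbour must be absent from $\mathcal R$, so $p(X,X')=2k^2x^2$.
- There are $Bk(k-1)/2$ pairs on opposite sides. These are partners, so all their $2k-2$ neighbours must be absent, and $p(X,X')=4x^2$.

Therefore
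$$\Lambda(G_0)=2B(k+1)x+Bx^2\Big[-(k+1)^2+k(k-2)(k^2-2k-1)+\tfrac{k(k-1)}2\big(4-(k+1)^2\big)\Big].$$
The bracket equals $(k^4-9k^3+9k^2-3k-2)/2$.

*Odd $n$, the base $G_{z,m}$.* The adjacent sets are $V$ and $V+z$ with $V\subseteq A-z$ and $|V|=m\pm1$. Each has $k$ blocks in its shadow. The sets $V$ with $|V|=m+1$ and $V+z$ with $|V|=m-1$ are comparable with one member of each of these blocks. Call them *light*. The other adjacent sets are comparable with both members. Call them *heavy*. There are $2B$ sets of each kind.

For a light set, a block of its shadow contains no comparable member of $\mathcal R$ with probability $1/2$. It supplies an otherwise unpaired partner with probability $1/4$. In the remaining case it lies wholly in $\mathcal R$, which is forbidden. Hence $p(X)=(1+k/2)x$. For a heavy set the first two probabilities are $1/4$ and $1/2$, so $p(X)=(2k+1)x^2$. The touching pairs are as follows.

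- There are $Bk(k-2)$ light pairs on the same side. They share one block, which must contain no comparable member of $\mathcal R$. So $p(X,X')=(k+1)^2x^2/2$.
- There are $Bk(k-1)/2$ light pairs on opposite sides. They are incomparable and share two blocks. Among the 16 states of these blocks, one is empty, four give a partner to exactly one of the two sets, and two give a partner to each. The others are forbidden. So
$$p(X,X')=\tfrac1{16}\big[(2kx)^2+4(2kx)(4x)+2(4x)^2\big]=(k^2+8k+8)x^2/4.$$
- There are $2B$ pairs $\{V,V+z\}$. These are partners, so $p(X,X')=x^2$.
- Every other pair contains a heavy set and has at least $3k-4$ comparable members in the base. So $p(X,X')\le n^{O(1)}x^3$.

Products $p(X)p(X')$ and squares that involve a heavy set are also at most $n^{O(1)}x^3$. There are $2^nn^{O(1)}$ terms of this order, so their sum is $o(1)$. Thus
$$\Lambda(G_{z,m})=B(k+2)x+Bx^2\Big[2(2k+1)-\tfrac{(k+2)^2}4+\tfrac{k(k-2)(k^2-2)}4+\tfrac{k(k-1)(k+1)}2+2\Big]+o(1).$$
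The bracket equals $(k^4-3k^2+14k+12)/4$. The $n$ bases contribute equally, which gives the formula for odd $n$.

*Even $n$, the bases $G_{z,\ell}$.* Define light and heavy sets in the same way. There are $(1/2+o(1))N$ light sets with $m$ blocks in their shadow, and $(1/2+o(1))N$ with $m+1$ blocks. The heavy sets and the last two sums in $\Lambda$ contribute at most $n^{O(1)}$ in absolute value, by the calculation above and Lemma 8. Hence
$$\Lambda(G_{z,\ell})=(3/8+o(1))\,Nm2^{-m},\qquad\text{whereas}\qquad\Lambda(G_0)=(1+o(1))\,Nm2^{-m}.$$
These $2n$ bases are therefore negligible, which gives the formula for even $n$. ∎

## 5 On the Relation between the Stable and Preferred Signatures

We can now measure the difference observed in [7].

**Theorem 11.** *As $n\to\infty$,*
$$\ln\frac{|\Sigma_n^{\mathit{prf}}|}{|\Sigma_n^{\mathit{stb}}|}\sim\begin{cases}\sqrt{n/(2\pi)}\;2^{n/2}&\text{for even }n,\\[2pt](\ln2)\,N/n&\text{for odd }n.\end{cases}$$

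*Proof.* By Korshunov's theorem ([14]; see [9, Theorem 1.1]), the natural logarithm of the number of antichains is $N\ln2+O(N2^{-n/2})$. By Proposition 2, the same holds for $|\Sigma_n^{\mathit{stb}}|$.

By Theorem 10, $\ln|\Sigma_n^{\mathit{prf}}|-N\ln2$ is asymptotic to $Nm2^{-m}$ for even $n$ and to $(M-N)\ln2$ for odd $n$. Now use $N\sim2^n\sqrt{2/(\pi n)}$ and, for odd $n$, $M-N=N/n$. ∎

The proof of Theorem 10 also shows where the undecided labels occur.

**Theorem 12.** *Let $\mathbb L$ be uniformly random in $\Sigma_n^{\mathit{prf}}$. With probability tending to 1 as $n\to\infty$, the following hold.*

1. *For even $n$, we have $|\mathbb L|=(1/2+o(1))N$, and at most $n2^{n/2}$ labellings in $\mathbb L$ have an undecided argument.*
2. *For odd $n$, there is an argument $z$ that receives each of the three labels in $(1/8+o(1))N$ labellings of $\mathbb L$. At most $n2^{n/2}$ labellings have an undecided argument other than $z$.*
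3. *No labelling in $\mathbb L$ has more than two undecided arguments.*

*Proof.* By Lemma 7 and the proof of Theorem 10, it suffices to consider a uniformly random system $C$ close to $G$. Here $G=G_0$ for even $n$, and $G=G_{z,m}$ for odd $n$. Put $\Gamma=C\setminus G$.

Deleting a component of $\Gamma$ preserves the bound on its shadow, and $p$ is multiplicative over components. So a given polymer $\gamma$ is a component of $\Gamma$ with probability at most $p(\gamma)$. By the computed values of $p(X)$ and Lemma 8, the expected numbers of components of rank 1, 2 and 3 are $O(\sqrt n\,2^{n/2})$, at most $n^{O(1)}$, and $o(1)$. By Markov's inequality, with probability $1-o(1)$ there is no component of rank 3 and $|\Gamma|\le n2^{n/2}$.

Every block of $C$ that avoids $\Gamma$ lies inside a block of $G$. This gives the two bounds $n2^{n/2}$. Given $\Gamma$, the restriction of $C$ to $G\setminus\partial\Gamma$ is a uniformly random subfamily. The remaining counts in parts 1 and 2 follow from the law of large numbers.

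For part 3 we may assume that there is no component of rank 3, so all members of $\Gamma$ are adjacent. Two partners at distance more than 2 must then be heavy sets on opposite sides, with $n$ odd, and they form a component. There are at most $2^nn^2$ such pairs, each with $p\le2^{-4k+4}$. The probability that one occurs is $o(1)$. ∎

## 6 Discussion

We have determined the asymptotic size and the typical member of the 3-valued preferred signature of SETAFs and SFADFs. The logarithms of the sizes of the stable and preferred signatures are both asymptotic to $N$. Nevertheless, the ratio of the sizes is doubly exponential in $n$, with a much faster growth for odd $n$.

The parity effect has a simple source. The largest antichains of labellings split the arguments into two equal halves, which is impossible when $n$ is odd. Setting one argument aside restores the balance. Without $\mathtt{undec}$ this would leave only three options on each block $\{V,V+z\}$, too few to compete. With $\mathtt{undec}$ there are four, and these labelling-sets dominate the signature.

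Our probabilistic statements concern the uniform distribution on the signature, not the labellings of a random framework. We have not determined the sizes of the admissible and complete signatures. The labellings in their members can be nested, so the encoding of Proposition 2 does not apply.

## A Full Proofs

We start with two observations.

**(O1)** *Let $X$ and $Y$ be comparable. Suppose that $Y$ is central, or that $Y\notin\{\emptyset,A\}$ and $|Y|$ is at least as near to $n/2$ as $|X|$. Given that the random chain contains $X$, it contains $Y$ with probability at most $3/n$.*

By complementation assume $X\subset Y$. In both cases $|X|\le2n/3$ and $Y\ne A$. The probability is $1/\binom{n-|X|}{|Y|-|X|}\le1/(n-|X|)\le 3/n$.

**(O2)** *Let $K$ be a witness for $C$, let $G$ be a base, and let $Y\in\partial(C\setminus G)$. Then at least $n/3$ members of $G\setminus K$ lie within distance 3 of $Y$.*

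Some $X\in C\setminus G$ is comparable with a member $Y'$ of the block of $Y$. By complementation assume $Y'\subset X$. Choose $b\in X\setminus Y'$ with $b\ne z$, and consider the sets $Y'+b-a$ with $a\in Y'+b$ and $a\neq z$. For $G_0$, omit the conditions involving $z$. These are at least $n/2$ members of $G$, all comparable with $X$ and within distance 3 of $Y$. At most $\psi$ of them belong to $K$.

### Proof of Lemma 5

*Sets of small degree.* Suppose that $H\subseteq P'\subseteq P$ and that every member of $P'$ is comparable with at most $\psi$ others in $P'$. Take a maximal collection of disjoint triples in $P'$, each having a member comparable with the other two. Let $W$ be their union and put $K=P'\setminus W$. Then $K$ is a system containing $H$, and it is a witness for every system in $P'$. Let $t'$ be its deficiency. We claim that
$$|W|\le(1+o(1))t'. \tag{3}$$

If $P'$ contains $\emptyset$ or $A$, then $|P'|\le\psi+1$ and (3) is clear. Otherwise let $K^\circ$ be the set of central members of $K$. For $X\in W$, consider the event that the random chain

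- contains $X$,
- avoids $K^\circ$, and
- contains no other member of $W$ whose size is at least as near to $n/2$ as $|X|$.

These events are disjoint. By (O1), each has probability at least $(1-3\psi/n)/N$. By Lemma 3, $K^\circ$ has deficiency at most $(1+1/n)t'$, so it is avoided with probability at most $(1+1/n)t'/M$. As $N\le M$, this proves (3).

A system contains none of the triples entirely. Since $\ln2-\frac13\ln7>\frac1{25}$, the number of systems in $P'$ is at most
$$2^{M-t'}7^{|W|/3}\le2^Me^{-t'/25}. \tag{4}$$

*Branching.* We build a tree of subsets of $P$, with root $P$. Suppose that a node $P'$ has a member $X$ comparable with $d>\psi$ members $Y_1,\dots,Y_d$ of $P'$. Give the node the child $P'\setminus\{X\}$ and, for each $j$, the child $P'\setminus\{Y_i:i\ne j\}$. Every system in $P'$ lies in a child, and no member of $H$ is ever deleted.

For $d>\psi$ we have $e^{-\delta}+de^{-\delta(d-1)}\le1$. Induction on the tree gives
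$$\sum_{\text{leaves }P'}e^{-\delta(|P|-|P'|)}\le1 .$$

Each system that we have to count lies in a leaf with $t'\ge t$. For such a leaf $|P|-|P'|\le s+t'$. So the bound (4) is at most
$$2^Me^{-\delta(|P|-|P'|)}e^{\delta s-t/30}.$$
Summing over these leaves proves the lemma. ∎

### Proof of Proposition 6

Write $L=L(S)$. Let $\tau_S(C)=t$, attained by the witness $K$. By Theorem 4, choose a base $G'$ with $|K\triangle G'|\le28nt$. If $|S|\le M/6$, we can and do take $G'=G$, since $G\setminus K\subseteq S$. If $S=G$, then $L=2^A$. In both cases the set $Z$ of central members of $K\triangle G'$ lies in $L$.

*Sampling.* Put each member of $Z$ into a set $U$ independently with probability $9\ln n/n^2$. Let $Z'$ be the set of all neighbours of members of $U$ in the swap graph.

The expectation of $|U|$ is $O(t\log n/n)$. By the boundary estimate of Theorem 4, the expectation of $|Z'\setminus Z|$ is $O(t\log n)$. A member of $Z$ that is not rough lies outside $Z'$ with probability at most $1/n$, so the expectation of $|Z\setminus Z'|$ is $O(t)$. We can therefore fix $U$ with
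$$n|U|+|Z\triangle Z'|=O(t\log n).$$
The family $K'=G'\triangle Z'$ consists of central sets. By Lemma 3 it satisfies $|K'\triangle K|=O(t\log n)$.

*Correction.* While some $X\in C\cap L$ is comparable with more than $2\psi$ remaining members of $K'$, record $X$ and delete those members. Let $U'$ be the recorded family and $K''$ the remainder.

Each step deletes at most $\psi$ members of $K$ and more than $\psi$ members of $K'\setminus K$. Hence
$$|U'|=O(t\log n/\psi),\qquad|K\setminus K''|=O(t\log n).$$
The triple $(G',U,U')$ determines $K''$, and therefore also
$$P=(G\setminus S)\cup\{X\in L:X\text{ is comparable with at most }2\psi\text{ members of }K''\}.$$
By the stopping rule, $C\subseteq P$.

*The size of $P$.* The system $K^*=K\cap K''$ consists of central sets and has deficiency $t^*=O(t\log n)$. Let $X\in P\setminus K$. Then $X\in L$. By (O1), the random chain conditioned to contain $X$ avoids $K^*$ with probability at least $1-6\psi/n\ge1/2$.

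A chain contains one set of each size. By Lemma 3, $P\setminus K$ thus has at most $2\binom nit^*/M$ members of size $i$. Summing over $i$ gives
$$|P|\le M+2^{n+1}t^*/M=M+O(t\sqrt n\log n).$$

*Counting.* Both $U$ and $U'$ are subfamilies of $L$ with at most $r$ members, for a fixed $r=\Theta(t\log n/\psi)$. Since $|L|\le n^{30}t$ and $t\geq\sqrt n$, the number of possible sets $P$ is at most
$$(2n+1)\,(en^{30}t/r)^{2r}=e^{o(t)}.$$
For each of them, apply Lemma 5 with $H=G\setminus S$ and $s=O(t\sqrt n\log n)$. Here $\delta s=O(tn^{-1/6}\log n)=o(t)$. So each $P$ contains at most $2^Me^{-t/30+o(t)}$ systems with $\tau_S=t$. All error terms are uniform in $S$ and $t$, and the proposition follows. ∎

### Proof of Lemma 7

Apply Proposition 6 with $S=G$, so that the witnesses are unrestricted. Summing over $t\ge M/n^{20}$ shows that all but $o(2^M)$ systems have a witness of deficiency $t<M/n^{20}$.

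Let $C$ be such a system and $K$ such a witness. Theorem 4 gives a base $G$ with $|G\setminus K|\le28nt$. By (O2),
$$|\partial(C\setminus G)|\le n^3\cdot28nt\le M/n^{15},$$
so $C$ is close to $G$.

If $C$ is close to distinct bases $G$ and $G'$, then by (2) it has at most $6M/n^{14}$ members outside $G\cap G'$. By (1), the number of systems close to two bases is at most
$$(2n+1)^2\,2^{2M/3}\,(2^n+1)^{6M/n^{14}}=o(2^M).\qquad∎$$

### Proof of Lemma 8

*Polymers with $|\partial\gamma|>n^{11}$.* For each such $\gamma$ with $Y\in\partial\gamma$, choose a maximal family $T\subseteq\partial\gamma$ that contains $Y$ and has pairwise distances greater than 10. Put $j=|T|$. Let $S$ be the union of the blocks of $G$ with a member within distance 10 of $T$. Then $\partial\gamma\subseteq S$ and
$$|S|\le n^{10}j\le M/n^5 .$$
In particular $j>n$ and $f(\gamma)\le j$. By (2), $|L(S)|\le3n^{11}j$.

Let $C$ be a system with $C\setminus G=\gamma$, and let the witness $K$ attain $t=\tau_S(C)$. Since $|G\setminus K|\le|S|\le M/6$, Theorem 4 applies with the base $G$. The resulting set $Z$ contains $G\setminus K$. It has $O(nt)$ members, of which $O(t)$ are rough.

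By (O2), each member of $T$ has at least $n/3$ members of $Z$ within distance 3. Either all of these are rough, or at least $n^2/9$ members of $Z$ lie within distance 5. The balls of radius 5 around the members of $T$ are disjoint. Hence
$$j\le\frac{O(t)}{n/3}+\frac{O(nt)}{n^2/9}=O(t/n),$$
that is, $t=\Omega(nj)$.

The hypotheses of Proposition 6 are thus satisfied. The set $S$ depends only on $T$. Summing over $t$, the polymers with a given $T$ therefore have total weight $e^{-\Omega(nj)}$.

The shadow of a single set is connected when sets at distance at most 2 are joined, and hence so is $\partial\gamma$. Consequently $T$ is connected when sets at distance at most 22 are joined. By (T3) there are at most $(en^{22})^j$ choices of $T$. These polymers contribute at most
$$\sum_{j>n}(en^{22})^j\,e^j\,e^{-\Omega(nj)}=e^{-\Omega(n^2)}.$$

*Polymers with $|\partial\gamma|\le n^{11}$.* Here $f(\gamma)\le1$. We give the argument for $G_{z,\ell}$. For $G_0$, read $X$ for $X-z$ and $m$ for $\ell$.

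If $|X-z|=\ell\pm h$, then $|\partial X|\ge\binom{\lfloor(n-1)/2\rfloor+h}{h}$. So $h\le11$ for all $X\in\gamma$. Each such $X$ is within distance 12 of every member of its shadow, and touching members of $\gamma$ are within distance 24. By (T3), at most $n^{O(j)}$ of these polymers have $j$ members and $Y\in\partial\gamma$.

Let $w\le n^{11}$ be the number of members of $G$ comparable with a member of $\gamma$. If $\gamma\cup\mathcal R$ is a system, then $\mathcal R$ contains at most $j$ of them. Hence
$$p(\gamma)\le(w+1)^j2^{-w}\le n^{O(j)}2^{-w}.$$

We need two lower bounds on $w$. The first is
$$w\ge\rho(\gamma)n/2-6. \tag{5}$$
A set outside $G$ that is not adjacent is comparable with at least $n^2/8$ members of $G$, so (5) holds if $\gamma$ contains such a set. Otherwise take $\rho(\gamma)$ members of $\gamma$. Each has at least $n/2$ members of $G$ at distance 1, and any two share at most two of these. This proves (5).

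The second is
$$w\ge cnj\quad\text{for an absolute constant }c>0. \tag{6}$$
Among the sets $X-z$ with $X\in\gamma$, at least $j/44$ distinct ones have the same size. By complementation assume that this size is $\ell+h$ with $h\ge1$. Write their number as $\binom y{\ell+h}$ with real $y\ge\ell+h$. By (T2), $w\ge\binom y\ell$. Since $w\le n^{11}$, this forces $y\le\ell+12$. Therefore
$$w\ge\binom y{\ell+h}\prod_{i=1}^h\frac{\ell+i}{y-\ell-i+1}\ge\frac j{44}\cdot\frac n{24},$$
which proves (6).

By (6), the polymers with $j\ge4/c$ contribute at most
$$\sum_{j\ge4/c}n^{O(j)}2^{-cnj}=O(2^{-2n}).$$
By (5), those of rank $r$ with $j<4/c$ contribute at most $n^{O(1)}2^{-rn/2}$. Together with the bound for $|\partial\gamma|>n^{11}$, this proves the lemma. ∎
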